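\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{{\bf E}}
\newcommand{\p}{{\bf P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Exact Order of Stability for a Characterization of the Uniform
Distribution, and Related Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Klebanov characterized the two-point, uniform and logistic distributions by the identical distribution of two linear forms. We ask how far a law can be from the characterized family, in the Kolmogorov metric, if the forms are only $\delta$-close. For the uniform distribution the exact order is $\delta^{2/7}$ under a bound on the normalized third moment, and with no bound on the tails there is no stability. For the two-point distribution, degenerate case included, the order is $\delta$. For the logistic distribution a power estimate holds under the same moment bound, but its exponent cannot exceed $1/5$.
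\end{abstract}

\section{Stability of the identical distribution property}\label{sec1}

In \cite{K19} (see also \cite{K21}) Klebanov characterized the two-point, uniform and logistic distributions by means of linear forms with a random coefficient. He assumed symmetry and, in the last two cases, a finite third moment. Feldman \cite{F} has since carried the two-point theorem over to a class of groups. Here we ask how far these results can be improved by replacing identity of distributions with closeness. Such stability problems are classical \cite{Z}: see \cite{M,Y} for estimates in characterizations of the normal law, and \cite{Ch} for exact orders in decomposition problems. We know of no earlier estimate for the three characterizations in \cite{K19}. All three reduce to the equation $\cK(2t)=2\cK^2(t)-1$, yet they turn out to have three different orders of stability. The main result is the exponent $2/7$ in the uniform case (Corollary \ref{cor}).

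Let $\rho$ be the Kolmogorov distance. Let $X_1,X_2,X_3$ be copies of a random variable $X$ with characteristic function $f$. Let $\varepsilon$ and $\xi$ be uniform on $\{0,1\}$ and $\{1/2,1\}$, and let these five variables be independent. Denote by $U$ and $\Lambda$ the uniform and logistic variables with characteristic functions $u(t)=\sin t/t$ and $\ell(t)=t/\sinh t$. Both have variance $1/3$. Put
\begin{align*}
\delta_u(X)&=\rho\bigl(\xi X_1+\tfrac14(X_2+X_3),\ \tfrac12(X_1+X_2+X_3)\bigr),\\
\delta_\ell(X)&=\rho\bigl(\xi X_1+\tfrac12(X_2+X_3),\ X_1+\tfrac14(X_2+X_3)\bigr),\\
\Delta_u(X)&=\inf_{a>0}\rho(X,aU),\qquad \Delta_\ell(X)=\inf_{a>0}\rho(X,a\Lambda).
\end{align*}
These quantities do not depend on the scale of $X$. In either pair we call the forms $L_1,L_2$, in the order written. Twice the difference of their characteristic functions is, respectively,
\begin{align*}
\cU f(t)&=\bigl(f(t)+f(t/2)\bigr)f^2(t/4)-2f^3(t/2),\\
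\cL f(t)&=\bigl(f(t)+f(t/2)\bigr)f^2(t/2)-2f(t)f^2(t/4).
\end{align*}
We have $\cU u=0$ and $\cL\ell=0$.

We use two inequalities of Esseen (see \cite[Chapters III and V]{P}). If $X'$ has characteristic function $g$ and a density bounded by $1$, then for $T>0$
\begin{gather}
\rho(X,X')\le C\int_0^T|f(t)-g(t)|\,\frac{dt}{t}+\frac CT,\label{ess}\\
\p[|X|\le 1/T]\le\frac CT\int_0^T|f(t)|\,dt.\label{conc}
\end{gather}
For continuous $\psi$, the difference $|\E\psi(X)-\E\psi(X')|$ is at most $\rho(X,X')$ times the total variation of $\psi$, for any $X,X'$. If a finite signed measure has Fourier transform $d$ and $d(t)/t$ is integrable, its distribution function is
\begin{equation}\label{inv}
\frac{i}{2\pi}\int d(t)e^{-itx}\,\frac{dt}{t}.
\end{equation}
Constants $c,C>0$ may change from line to line. They are absolute unless stated otherwise.

The two-point case is elementary, and we include it for comparison.

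\begin{thm}\label{th1}
If $\rho(\varepsilon X_1,\frac12(X_1+X_2))\le\delta$, then $\rho(X,a(2\varepsilon-1))\le C\delta$ for some $a\ge0$. The order $\delta$ is attained.
\end{thm}
\begin{proof}
We may assume that $\delta$ is small. Put $p_x=\p[X=x]$ and $s_x=p_x+p_{-x}$. The atoms of the two forms at any point differ by at most $2\delta$. At the origin this gives
\[ \tfrac12(1+p_0)\le p_0^2+\tfrac12\sum_{x>0}s_x^2+2\delta .\]
The sum is at most $(1-p_0)^2$, so $3p_0(1-p_0)\le4\delta$. If $p_0\ge1/2$, take $a=0$. Otherwise the sum is at least $1-4\delta$, so $s_a\ge1-4\delta$ for some $a>0$. The atoms at $\pm a$ now give $p_{\pm a}(p_{\pm a}-\frac12)=O(\delta)$, and hence $p_{\pm a}=\frac12+O(\delta)$. The law with $p_{\pm1}=\frac12\pm c\delta$ attains this order.
\end{proof}

\section{Lower bounds for the uniform distribution}\label{sec2}

We put a bump of width $1/T$ into the uniform density, and we cancel its effect on $\cU f$ by mean values of products of fast oscillations. What is left of $\cU f$ has size $T^{-3}$ and oscillates, which gains a further factor $T^{-1/2}$ in (\ref{inv}). Cancelling an error by such mean values is an idea of Nash \cite{N}, from a different setting.

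\begin{thm}\label{th2}
For every small $\delta>0$ there is a symmetric $X$ on $[-1,1]$, with density between $1/4$ and $3/4$ there, such that
\[ \delta_u(X)\le\delta\quad\text{and}\quad\Delta_u(X)\ge c\,\delta^{2/7}.\]
\end{thm}
\begin{proof}
\emph{Step 1: two trigonometric polynomials.} Write $y=\sin t$. Let $\av{\cdot}$ be the mean over $\theta\in[0,2\pi]^3$ with $t$ fixed. The function
$W(t,\vartheta)=4\cos(\vartheta+t/2)+4\sin2\vartheta$ satisfies
\[ W^2=16+8\cos(2\vartheta+t)-8\cos4\vartheta+16\sin(3\vartheta+t/2)+16\sin(\vartheta-t/2).\]
Hence the means of $W,W^2,W^3$ in $\vartheta$ are $0$, $16$, $-48y$. Put
\[ A=y+W(t,\theta_1),\qquad Z=1+\tfrac14\sin(\theta_1-t/2)+\tfrac92\cos4\theta_1 .\]
Then $\av{A^3}=y^3$ and
\[ \av{ZA^2}=(y^2+16)+\tfrac14(8-4y^2)-18=0,\quad
\av{Z^2A}=\tfrac{323}{32}y,\quad \av{Z^3}=\tfrac{1007}{32}.\]
Thus $\av{(A+Z)^3}=y^3+48(\alpha_1y+\alpha_2)$ with constants $\alpha_1,\alpha_2>0$. By continuity there is $r>0$ with $r=(r+\alpha_1)^{2/3}+(r+\alpha_2)^{2/3}$. Let $\lambda_j=(r+\alpha_j)^{1/3}$, so that $\lambda_1^2+\lambda_2^2=r$, and put
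\[ B=A+Z+\lambda_1W(t,\theta_2)+\lambda_2W(\pi/2,\theta_3).\]
Then $\av{B^3}=\av{(A+Z)^3}+48r(y+1)-48\lambda_1^3y-48\lambda_2^3=y^3$. We have obtained
\begin{equation}\label{means}
\av A=y,\qquad \av{A^3}=\av{BA^2}=\av{B^3}=y^3,\qquad \av B=y+1 .
\end{equation}
Both $A-y$ and $B-y-1$ are finite linear combinations of terms $e^{i(\omega t+n\theta_j)}$ with $|\omega|\le1/2$ and $1\le|n|\le4$.

\emph{Step 2: an approximate solution.} Fix $\kappa\in(0,1/100)^3$ with rationally independent coordinates. For large $T$ substitute $\theta=\kappa t^2/T$, where $T\le t\le2T$. Fresnel integrals are bounded, so integration by parts gives, for fixed $j\ge1$ and $n\in\mathbb Z^3\setminus\{0\}$,
\begin{equation}\label{fres}
\int_I t^{-j}e^{i(\omega t+n\cdot\theta)}\,dt=O(T^{1/2-j}),
\end{equation}
uniformly in real $\omega$ and in intervals $I\subset[T,2T]$.

Take a smooth function $0\le\chi\le1$ supported in $(T,2T)$, equal to $1$ on $I_0=[T+\sqrt T,2T-\sqrt T]$, with $|\chi^{(j)}|\le C_jT^{-j/2}$. Choose the integer $K$ with $\sqrt T\le2^K<2\sqrt T$. Put
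\[ Y_0=Y_1=A,\qquad Y_2=\dots=Y_K=B,\qquad Y_k=y\ \text{ for all other }k\in\mathbb Z.\]
Let $w_k$ be the even function equal to $\chi(t)(Y_k-y)/t$ for $t>0$. For $k\ge0$ let $P_k(t)=\prod_{j=0}^{k-1}\cos(2^jt)$, so that $u(2^kt)=P_k(t)u(t)$. Define
\[ g(s)=u(s)+\sum_{k=0}^KP_k(2^{-k}s)\,w_k(2^{-k}s).\]
For $t\in[T,2T]$ and every integer $k$ we have $g(2^kt)=u(2^kt)\tilde Y_k/y$, where $\tilde Y_k=y+\chi(Y_k-y)$ and zeros of $y$ are treated by continuity. Since $\cU u=0$,
\begin{multline*}
\cU g(2^{k+2}t)=y^{-3}u^2(2^kt)\bigl[u(2^{k+2}t)(\tilde Y_{k+2}\tilde Y_k^2-\tilde Y_{k+1}^3)\\
+u(2^{k+1}t)(\tilde Y_{k+1}\tilde Y_k^2-\tilde Y_{k+1}^3)\bigr].
\end{multline*}
This vanishes unless $-2\le k\le1$ or $k\in\{K-1,K\}$.

Let $-2\le k\le1$. On $I_0$, each $t\,g(2^jt)$ with $-2\le j\le3$ is a trigonometric polynomial in $(t/4,\theta)$ whose coefficients do not depend on $T$. The same is therefore true of $t^3\,\cU g(2^{k+2}t)$. The only products in the brackets are $y^3$, $Ay^2$, $A^3$, $BA^2$, $B^3$, so by (\ref{means}) this polynomial has mean zero in $\theta$. Thus (\ref{fres}) with $j=4$ applies to all its terms. On the rest of $[T,2T]$, which has length $2\sqrt T$, we use $|\cU g(2^{k+2}t)|\le CT^{-3}$.

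For $k\in\{K-1,K\}$ we have $|\cU g(2^{k+2}t)|\le CT^{-3}P_{K-1}^2(t)$. The function $P_{K-1}^2$ has period $\pi$ and mean $2^{1-K}\le2T^{-1/2}$. Together these estimates give
\begin{equation}\label{defect}
\sup_x\Bigl|\int\cU g(s)e^{-isx}\,\frac{ds}s\Bigr|\le CT^{-7/2}.
\end{equation}

\emph{Step 3: positivity.} Let $q_k(x)=\pi^{-1}\int_T^{2T}w_k(t)\cos tx\,dt$. Then $\int q_k=0$, and $g$ is the Fourier transform of
\[ p^*(x)=\tfrac12{\bf 1}_{[-1,1]}(x)+\sum_{k=0}^K\sum_{b\in D_k}q_k(2^k(x-b)),\]
where $D_0=\{0\}$ and $D_k=\{\pm2^{-1}\pm\dots\pm2^{-k}\}$. By (\ref{fres}), uniformly in $x$,
\[ q_0(x)=q_1(x)=O(T^{-1/2}),\qquad q_k(x)=\phi(Tx)+O(T^{-1/2})\quad(2\le k\le K).\]
Here $\phi(v)=\pi^{-1}\int_1^2s^{-1}\cos sv\,ds$, and $|\phi(v)|\le\min(\pi^{-1}\ln2,\,C/|v|)$.

For $|x|\ge1$, every phase in the integral defining $q_k(x)$ has derivative of modulus at least $|x|/4$. Repeated integration by parts gives $|q_k(x)|\le C_j(\sqrt T|x|)^{-j}$ for all $j$. Replace each $q_k$ in $p^*$ by $(q_k-\frac12\int_{-1}^1q_k){\bf 1}_{(-1,1)}$. The resulting function $p$ is even, vanishes outside $[-1,1]$ and has integral $1$. Moreover, $\int|p-p^*|=O(T^{-4})$.

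For given $x$ and $k$, at most one $b\in D_k$ now contributes to $p(x)$. The sets $D_k$ are disjoint and consist of multiples of $2^{-K}$. So at most one of all their points satisfies $|x-b|<2^{-K-1}$, and the others contribute $O(KT^{-1/2})$ in total. Therefore on $[-1,1]$
\[ |p-\tfrac12|\le\pi^{-1}\ln2+o(1)<\tfrac14 .\]
Let $X$ have density $p$. The measures with transforms $\cU f$ and $\cU g$ differ by $O(T^{-4})$ in total variation. By (\ref{inv}) and (\ref{defect}), $\delta_u(X)\le CT^{-7/2}$.

\emph{Step 4: the bump.} Since $1/4\in D_2$, the same estimates give
\[ p\bigl(\tfrac14+\tfrac v{4T}\bigr)=\tfrac12+\phi(v)+o(1)\quad\text{uniformly for }0\le v\le1.\]
The function $\phi$ is strictly decreasing on $[0,1]$. Hence the two halves of $[\frac14,\frac14+\frac1{4T}]$ have probabilities differing by at least $c/T$. Under $aU$ with $a\ge1/2$ they have equal probabilities. For $a<1/2$ we have $\rho(X,aU)\ge\p[X>1/2]\ge1/8$. Thus $\Delta_u(X)\ge c/T$, and it remains to take $T=C\delta^{-2/7}$.
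\end{proof}

A second obstruction comes from slowly decreasing tails.

\begin{thm}\label{th3}
Let $n\ge5$ and $0<\eta\le1/4$. Let $X$ equal $2U$ with probability $1-\eta$, and each of $\pm2^V$ with probability $\eta/2$, where $V$ is uniform on $(n,2n)$. Then $\delta_u(X)\le C\eta/n$ and $\Delta_u(X)\ge\eta/2$.
\end{thm}
\begin{proof}
Condition on the set of indices $j$ with $|X_j|>2$. If it is empty, the forms are identically distributed. It is non-empty with probability at most $3\eta$. In that case let $X^*$ be the variable of largest modulus. Then $\log_2|X^*|$ has conditional density at most $3/n$. Outside an event of conditional probability $O(1/n)$, the other two moduli are at most $|X^*|/16$, so both ratios $L_j/X^*$ lie in $[1/8,2]$. A point $x$ can then separate $L_1$ from $L_2$ only if $|x|/2\le|X^*|\le8|x|$, which has conditional probability $O(1/n)$. This proves the first bound.

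For $a\le4$ we have $\rho(X,aU)\ge\p[X>4]=\eta/2$. For $a>4$ the probabilities of $[-2,2]$ differ by at least $1/4$, so $\rho(X,aU)\ge1/8\ge\eta/2$.
\end{proof}

Taking $\eta=1/4$ and $n\to\infty$, we see that there is no stability in the class of all bounded symmetric variables, even if the variance is fixed.

\section{Exact order for the uniform distribution}\label{sec3}

We show that there are no further obstructions, beginning with bounded variables.

\begin{thm}\label{th4}
Let $R\ge1$, $|X|\le R$, $\Var X=1/3$ and $\delta_u(X)\le\delta$. Then
\begin{equation}\label{crude}
|f(t)-u(t)|\le CR^5\delta\,(1+|t|)^4\quad\text{for all real }t,
\end{equation}
and $\rho(X,U)\le C_R\,\delta^{2/7}$, where $C_R$ depends only on $R$.
\end{thm}
\begin{proof}
Assume $\delta>0$. The functions $h=f-u$ and $d=\cU f$ are entire. Let $F$ be the difference of the distribution functions of $L_1$ and $L_2$. Then $|F|\le\delta$, $F$ vanishes outside $[-2R,2R]$, and
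\begin{equation}\label{dF}
d(z)=-2iz\int e^{izx}F(x)\,dx .
\end{equation}

\emph{Step 1: small frequencies.} We claim that
\begin{equation}\label{small}
|h(z)|\le CR^3\delta|z|\quad\text{on }\ Q_0=\{|\Re z|\le4\pi/3,\ |\Im z|\le1/(8R)\}.
\end{equation}
This is a quantitative form of the contraction argument in \cite[Section 3]{K19}.

Let $b=\E X$. Since $|\E L_1-\E L_2|=|b|/4$, we have
\begin{equation}\label{mean}
|b|\le16R\delta .
\end{equation}
Define $\tilde f$ and $\tilde F$ with $X-b$ in place of $X$. Then $\int|\tilde F|\le\int|F|+C|b|\le CR\delta$. The centered forms have equal means and variances, so $\int\tilde F=\int x\tilde F=0$. Subtracting two Taylor terms of the exponential in (\ref{dF}) gives $|\cU\tilde f(z)|\le CR^3\delta|z|^3$ on $Q_0$.

Also $|\tilde f(z)-1|\le\frac16|z|^2e^{2R|\Im z|}$, which is less than $5/6$ on $\frac12Q_0$. Hence on $Q_0$ the function $\cK(z)=\tilde f(z)/\tilde f(z/2)$ satisfies
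\[ |\cK(z)-1|\le C|z|^2,\qquad |\cK(z)+1-2\cK^2(z/2)|\le CR^3\delta|z|^3 .\]
For $\omega(z)=|\cK(z)-\cos(z/2)|$ it follows that
\[ \omega(z)\le4(1+C|z|^2)\,\omega(z/2)+CR^3\delta|z|^3 .\]
Since $\Var X=1/3$, we have $\omega(z)=o(|z|^2)$ at zero. Iteration gives $\omega(z)\le CR^3\delta|z|^3$. Comparing $\tilde f(z)=\prod_{k\ge0}\cK(2^{-k}z)$ with $u(z)=\prod_{k\ge0}\cos(2^{-k-1}z)$, we get the same bound for $|\tilde f-u|$. Now (\ref{small}) follows from $f=e^{ibz}\tilde f$ and (\ref{mean}).

\emph{Step 2: passing the zeros of $u$.} Put $v(z)=h(z)-\cos(z/2)h(z/2)$, and write $h_j=h(z/2^j)$, $u_j=u(z/2^j)$. Using $u_1=u_2\cos(z/4)$ and $u_0+u_1=2u_2\cos^3(z/4)$, we expand $\cU(u+h)$ as
\begin{gather}
d(z)=u_2^2\,\bigl[v(z)-4\cos^2(z/4)\,v(z/2)\bigr]+N(z),\label{lin}\\
N=(h_0+h_1)h_2(2u_2+h_2)+(u_0+u_1)h_2^2-6u_1h_1^2-2h_1^3 .\notag
\end{gather}

Cut the strip $|\Im z|\le1/(8R)$ along the lines $\Re z=4\pi j/3$, for all integers $j$ not divisible by $3$. For $t\ge1$ let $Q(t)$ be the closed rectangle containing $t$, taking the right one if there are two. The set of cuts is mapped into itself by doubling, so $\frac12Q(t)\subset Q(t/2)$ for $t\ge2$. For $t<4$ we have $Q(t)=Q_0$. Let $H(t),V(t),D(t)$ be the maxima of $|h|,|v|,|d|$ on $Q(t)$.

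Let $t\ge4$. Then $|u_0|,|u_1|,|u_2|\le C/t$ on $Q(t)$, and $|u_2|\ge c/(Rt)$ on its boundary. Suppose that $H(t/2)+H(t/4)\le\tau/(R^2t)$ with $\tau\le1$. The maximum modulus principle, applied to the bracket in (\ref{lin}), gives
\begin{equation}\label{rec}
V(t)\le\tfrac92V(t/2)+C_1R^2t^2D(t)+C_1\tau\bigl(H(t)+H(t/2)+H(t/4)\bigr)
\end{equation}
with an absolute $C_1\ge1$. Moreover, $H(t)\le V(t)+2H(t/2)$. Define
\[ \Gamma(t)=R^3\delta t^3\quad(1\le t<4),\qquad \Gamma(t)=5\Gamma(t/2)+R^2t^2D(t)\quad(t\ge4).\]
By (\ref{small}) there is an absolute $C_2\ge2C_1$ such that
\begin{equation}\label{good}
V(t)\le C_2\Gamma(t),\qquad H(t)\le2C_2\Gamma(t)
\end{equation}
for $1\le t<4$. Fix $\tau=1/(30C_1)$. Call $t\ge1$ \emph{good} if $C_2R^2t\,\Gamma(t)\le\tau$, and \emph{bad} otherwise.

We prove (\ref{good}) for all good $t$ by induction on $\lfloor\log_2t\rfloor$. Note that $\Gamma(t)\ge5\Gamma(t/2)$ for $t\ge2$. So if $t\ge4$ is good, then $t/2$ and $t/4$ are good, and
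\[ H(t/2)+H(t/4)\le C_2\Gamma(t)\le\tau/(R^2t),\qquad H(t)\le V(t)+C_2\Gamma(t).\]
Then (\ref{rec}) gives $V(t)\le\frac9{10}C_2\Gamma(t)+\frac1{30}(V(t)+2C_2\Gamma(t))$, and (\ref{good}) follows.

By (\ref{dF}), $D(t)\le CR\delta t$, whence $\Gamma(t)\le CR^3\delta t^3$. This proves (\ref{crude}) at good points. At bad points use $|h(t)|\le2\le CR^2t\,\Gamma(t)$, and for $|t|\le1$ use (\ref{small}).

\emph{Step 3: the integral over good points.} From now on constants may depend on $R$. We may assume $\delta$ so small that all of $[1,8]$ is good. Put $T=\delta^{-2/7}$. For $M=1,2,4,\dots$ let $\|\cdot\|_{p,M}$ be the norm of $L^p([M,2M],dt/t)$.

By (\ref{dF}) and Plancherel's theorem, the area integral of $|d(z)/z|^2$ over the strip $|\Im z|\le1/(4R)$ is at most $C\delta^2$. By the mean value inequality, $D^2(t)/t^2$ is at most $C$ times the part of that integral with $|\Re z-t|\le10$. Integration in $t$ gives $\|D\|_{2,M}\le C\delta M^{1/2}$; this is the usual Plancherel--P\'olya argument. Since $5<2^{5/2}$, the recursion for $\Gamma$ yields
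\begin{equation}\label{Gam}
\|\Gamma\|_{2,M}\le C\delta M^{5/2}.
\end{equation}
By (\ref{good}), the good points contribute at most $C\delta T^{5/2}=C/T$ to $\int_1^T|h(t)|\,dt/t$.

\emph{Step 4: the integral over bad points.} Every bad point has the form $2^ks$, with $k\ge1$ and $s$ in the set $\Sigma=\{s:\ s\text{ is good, }2s\text{ is bad}\}$. By (\ref{Gam}) and Chebyshev's inequality, $\Sigma\cap[M,2M]$ has $ds/s$-measure at most $C(M/T)^7$. For $s\in\Sigma$ we have $|f(s)|\le C/s$ by (\ref{good}).

The sequence $2^{-k}|f(2^ks)|$, $k\ge0$, tends to zero, so it attains its maximum at some index $j$. Suppose that $j\ge1$, and put $x=|f(2^js)|$. Then $|f(2^{j+1}s)|\le2x$ and $|f(2^{j-1}s)|\le x/2$, so that
\[ |d(2^{j+1}s)|\ge2x^3-\tfrac34x^3\ge x^3 .\]
Whether $j=0$ or $j\ge1$, we obtain for all $k\ge0$
\[ |h(2^ks)|\le C2^k\Phi(s),\qquad \Phi(s)=\frac1s+\sum_{j\ge1}2^{-j}|d(2^{j+1}s)|^{1/3}.\]
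For $M\le T$ the bound on $D$ gives $\|\Phi\|_{6,M}\le C/M+C\delta^{1/3}M^{1/6}\le C/M$. Sum over $k$ with $2^ks\le T$ and use H\"older's inequality. The bad points contribute at most
\[ C\int_{\Sigma\cap[1,T]}\frac Ts\,\Phi(s)\,\frac{ds}s
\le C\sum_{M\le T}\frac T{M^2}\Bigl(\frac MT\Bigr)^{35/6}\le\frac CT .\]
The interval $[0,1]$ is covered by (\ref{small}), and (\ref{ess}) gives $\rho(X,U)\le C/T$.
\end{proof}

To remove boundedness we need a lemma, which holds for both pairs of forms. Put
\[ G(r)=\p[|X|>r],\qquad S(r)=\sup_{x\ge r}\p[x<|X|\le2x].\]
Let $X^{(r)}$ have the conditional law of $X$ given $|X|\le r$.

\begin{lem}\label{lem}
Let $\delta_*$ stand for $\delta_u$ or $\delta_\ell$. There is an absolute $\eta_0\in(0,1/2]$ such that, if $\delta_*(X)\le\delta$ and $G(1)\le\eta_0$, then for $1\le r\le R$
\begin{gather}
\delta_*(X^{(R)})\le C\bigl(\delta+S(R)\bigr),\label{trunc}\\
S(R)\le C\bigl(\delta+(r/R)^6S(r)\bigr).\label{tail}
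\end{gather}
\end{lem}
\begin{proof}
Let $m\ge m'$ be the two largest of $|X_1|,|X_2|,|X_3|$. Always $|L_j|\le2m$, and $|L_j|\ge m/8$ if $m'\le m/16$. For an ordered pair of indices, condition on the variable of smaller modulus. This gives
\begin{equation}\label{tie}
\p[m>x,\ m'>m/16]\le C\,G(x/16)\,S(x).
\end{equation}
For an interval $I\subset[-2R,2R]$ it follows that
\[ \p[L_j\in I,\ m>R]\le\p[R<m\le16R]+CS(R)\le CS(R).\]
Since $\p[m\le R]\ge1/8$, we get (\ref{trunc}).

Now fix $x\ge2$ and let $\psi(s)=\min(s^2/x^2,1)$. Put $\Omega=\psi(L_2)-\psi(L_1)$ in the uniform case and $\Omega=\psi(L_1)-\psi(L_2)$ in the logistic case. Then $\E\Omega\le2\delta$. We split this expectation into four parts.

Given $m\le x/2$, the $X_j$ are independent with a common law, of mean $b$ say. The conditional mean of $\Omega$ is $\frac58b^2/x^2$ or $\frac78b^2/x^2$, so this part is non-negative.

The event $m>8x$ contributes $O(G(1)S(x/2))$, by (\ref{tie}). The event $\{x/2<m\le8x,\ m'>1\}$ has probability $O(G(1)S(x/2))$.

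On $\{x/2<m\le8x,\ m'\le1\}$, replacing the two small variables by zero changes $\Omega$ by $O(1/x)$. So this part equals
\[ (1-G(1))^2\,\E\Psi(X)+O(S(x/2)/x),\]
where $\Psi(s)=\frac52\psi(s/2)-\frac12\psi(s)-2\psi(s/4)$. In terms of $w=|s|/x$, the function $\Psi$ equals $(w^2-1)/2$ on $[1,2]$, equals $2-w^2/8$ on $[2,4]$, and vanishes elsewhere. Thus $\Psi\ge0$, and $\Psi\ge5/8$ for $3/2\le w\le3$.

Taking the supremum over $x\ge2r$, we obtain
\[ S(3r)\le C\delta+C\bigl(G(1)+1/r\bigr)S(r).\]
For small $\eta_0$, and $r$ above an absolute constant, the coefficient of $S(r)$ is at most $3^{-6}$. Iteration and the monotonicity of $S$ give (\ref{tail}).
\end{proof}

\begin{thm}\label{th5}
Let $\p[|X|\ge1]\ge\nu>0$ and $\delta_u(X)\le\delta$. Then for every integer $n\ge1$
\[ \Delta_u(X)\le C_\nu\bigl(\delta^{2/7}+n\delta+\p[|X|>2^n]\bigr),\]
where $C_\nu$ depends only on $\nu$.
\end{thm}
\begin{proof}
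Constants here may depend on $\nu$. Put $\beta=n\delta+G(2^n)$ and $\eta=\min(\nu,\eta_0)$. After dividing $X$ by a suitable number not less than $1$, which does not increase $\beta$, we have $G(1)\le\eta\le\p[|X|\ge1]$. By (\ref{tail}), $S(R)\le C(\delta+R^{-6})$ for $R\ge1$. Hence
\begin{equation}\label{GR}
G(R)\le\sum_{k=0}^{n-1}S(2^kR)+G(2^n)\le C(R^{-6}+\beta).
\end{equation}
Suppose that $R$ exceeds a large constant, that $\beta$ is below a small constant, and that $\delta\le R^{-6}$. Then $\p[1\le|X|\le R]\ge\eta/2$. So the second moment of $X^{(R)}$ is at least $\eta/2$, and it is at most $C+C\sum_{2^k\le R}4^kS(2^k)\le C$, the sum being over $k\ge0$. Its mean is $O(R^{-5})$, by (\ref{mean}) and (\ref{trunc}). Therefore
\begin{equation}\label{var}
c\le a:=\bigl(3\Var X^{(R)}\bigr)^{1/2}\le C,
\end{equation}
with constants independent of $R$. Fix a constant $r\ge\max(1,2a)$, also independent of $R$, and let $R\ge r$.

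Take a smooth function $0\le\psi\le1$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Parseval's formula and (\ref{crude}), applied to $X^{(R)}/a$, give
\[ \p[r<|X|\le R]\le\E\psi(U)-\E\psi(X^{(R)}/a)\le CR^5\bigl(\delta+S(R)\bigr).\]
Combining this with (\ref{tail}), we find
\[ S(r)\le\p[r<|X|\le R]+S(R)\le CR^5\delta+CR^{-1}S(r).\]
Fix $R=R(\nu)$ so large that the last coefficient is at most $1/2$. If $\beta$ or $\delta$ violates the smallness assumed above, the theorem is trivial. Otherwise $S(R)\le S(r)\le C\delta$. It follows that $\delta_u(X^{(R)})\le C\delta$ and, by the first inequality in (\ref{GR}), that $\rho(X,X^{(R)})\le G(R)\le C\beta$. It remains to apply Theorem \ref{th4} to $X^{(R)}/a$.
\end{proof}

\begin{cor}\label{cor}
Fix $M\ge3$ and $\gamma>0$. As $\delta\to0$, the supremum of $\Delta_u(X)$ over all $X$ with $\delta_u(X)\le\delta$ has the exact order
\begin{itemize}
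\item[(i)] $\delta^{2/7}$, in the class $\E X^2=1$, $\E|X|^3\le M$;
\item[(ii)] $\delta^{\min(2/7,\ \gamma/(1+\gamma))}$, in the class $\p[|X|\ge1]\ge1/2$, $\p[|X|>2^n]\le Mn^{-\gamma}$ for all $n\ge1$.
\end{itemize}
The orders are the same if only symmetric $X$ are admitted. In \textup{(ii)} the exponent is $2/7$ if and only if $\gamma\ge2/5$.
\end{cor}
\begin{proof}
In (i), H\"older's inequality gives $\frac34\le M^{2/3}\p[|X|\ge\frac12]^{1/3}$. Apply Theorem \ref{th5} to $2X$ with $n=\lceil\log_2(1/\delta)\rceil$. The variable of Theorem \ref{th2} has variance at least $1/6$. After normalization it is bounded by $3$, so it belongs to the class.

In (ii), apply Theorem \ref{th5} with $n=\lceil\delta^{-1/(1+\gamma)}\rceil$. For the lower bounds take the variable of Theorem \ref{th2} multiplied by $3$, and the variable of Theorem \ref{th3} with $\eta=(2n)^{-\gamma}$ and $n=\lceil C\delta^{-1/(1+\gamma)}\rceil$.
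\end{proof}

\section{The logistic distribution}\label{sec4}

Although $\ell$ decreases exponentially, the last characterization in \cite{K19} also has a power order of stability. Its exponent is strictly smaller than in the uniform case.

\begin{thm}\label{th6}
\textup{(a)} There is an absolute $\alpha>0$ such that, if $\p[|X|\ge1]\ge\nu>0$ and $\delta_\ell(X)\le\delta$, then for every integer $n\ge1$
\[ \Delta_\ell(X)\le C_\nu\bigl(\delta^{\alpha}+n\delta+\p[|X|>2^n]\bigr).\]
\textup{(b)} Let $0<\sigma<1$. For all small $\delta$ there is a symmetric $X$, whose density is within a factor $2$ of that of $\Lambda$, with $\delta_\ell(X)\le\delta$ and $\Delta_\ell(X)\ge\delta^{1/5+\sigma}$. Hence \textup{(a)} fails for every $\alpha>1/5$.
\end{thm}
\begin{proof}
(a) The derivation of (\ref{GR}) and (\ref{var}) is valid for both pairs of forms. Use it with $R=\delta^{-1/6}$, and replace $X$ by $X^{(R)}/a$ at a cost $C_\nu\beta$. Now $\Var X=1/3$. Put $h=f-\ell$ and $d=\cL f$. Step 1 of Theorem \ref{th4} applies on $[-1,1]$ with $\cK(t)=\tilde f(t/2)/\tilde f(t)$ and with $\cosh$ in place of $\cos$. Together with (\ref{dF}) it gives, for $\tau=C_\nu\delta^{1/2}$,
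\[ |d(t)|\le\tau|t|\quad(t\in\mathbb R),\qquad |h(t)|\le\tau|t|\quad(|t|\le1).\]
We may assume that $\tau$ is small. All further constants in (a) are absolute. The definition of $d$ reads
\begin{equation}\label{log}
f^3(t/2)=f(t)\bigl(2f^2(t/4)-f^2(t/2)\bigr)+d(t).
\end{equation}
Let $H(t)=\max_{[0,t]}|h|$. Since $2\ell^2(t/4)-\ell^2(t/2)\ge e^{-t/2}$, subtracting the same identity for $\ell$ gives $H(t)\le e^{t/2}(9H(t/2)+\tau t)$. By induction, $H(t)\le\tau e^{6t}$. Put
\[ N=\tfrac18\ln(1/\tau),\quad \eta=\tau^{1/20},\quad
K=\lfloor\tfrac1{100}\log_2(1/\tau)\rfloor,\quad T=\tau^{-\mu},\]
where $0<\mu\le10^{-3}$ is chosen below. Then $|h|\le\tau^{1/4}$ on $[0,N]$, and $|f|<\eta$ on $[N/2,N]$.

We first show that a large value of $f$ persists under doubling: if $N\le t\le2T$ and $|f(t)|\ge1/T$, then
\begin{equation}\label{plateau}
|f^2(2^kt)-f^2(t)|\le T^{-3}\quad\text{for }0\le k\le K .
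\end{equation}
Put $x_k=f(2^kt)$ and $J_k=x_k^2(x_k^2-x_{k+1}^2)/x_{k+1}^2$. Let $j$ be the largest negative index with $|x_j|<\eta$. Then $2^{-j}\le2T$ and $|J_j|\le2\eta^2$. At all the points used below $|d|\le\tau^{0.9}$. Squaring (\ref{log}) gives
\[ |J_{k+1}-4J_k|\le4\tau^{0.9}\,|x_{k+1}x_{k+2}|^{-2}.\]
So, as long as $k<K$ and $|x_{j+1}|,\dots,|x_{k+1}|\ge\eta$, we have $|J_k|\le3\cdot4^{k-j}\eta^2\le\tau^{0.07}$. Now argue by induction on $k=0,\dots,K-1$. If $|x_k|\ge1/(2T)$, then (\ref{log}) gives $3|x_{k+1}|\ge(2T)^{-3}-\tau^{0.9}\ge3\eta$. Hence $|x_{k+1}^2-x_k^2|\le4T^2\tau^{0.07}$. The sum of $K$ such increments is less than $T^{-3}$. Thus $|x_{k+1}|\ge1/(2T)$, and (\ref{plateau}) follows.

Next we use positivity. Let $g=|f|^2$ be the characteristic function of $X'=X_1-X_2$. It has Lipschitz constant at most $1$. Suppose that $B=\max_{[N,T]}g\ge1/T$. Since $\int_0^Ng\le C$, inequality (\ref{conc}) gives $\p[|X'|\le1/T]\le CB$. Choose $t_0,t_1\in[N,T]$ with $g(t_0)=B$ and $g(t_1)=B/2$. Put $w=B/10$ and
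\[ \Theta(x)=\frac1w\int_0^w\bigl[\cos((t_0+s)x)-\cos((t_1+s)x)\bigr]ds .\]
For $0\le s\le w$ we have $g(t_0+s)\ge0.9B$ and $0.4B\le g(t_1+s)\le0.6B$. By (\ref{plateau}), $\E\Theta(2^kX')\ge B/4$ for $0\le k\le K$.

On the other hand, $|\Theta(x)|\le\min(T|x|,\,2,\,40T/|x|)$. So the sum of $|\Theta(2^kx)|$ over $K/2\le k\le K$ is at most $C\ln T$ for all $x$, and at most $1/T\le B$ for $|x|>1/T$. Taking expectations, we get $KB/8\le CB\ln T$. This is false if $\mu$ is a sufficiently small absolute constant.

Hence $|f|\le T^{-1/2}$ on $[N,T]$, and (\ref{ess}) gives $\rho(X,\Lambda)\le CT^{-1/2}\ln T$. This proves (a) with $\alpha=\mu/5$.

(b) Constants here may depend on $\sigma$. Take a smooth, even, non-zero function $\phi\ge0$ supported in $1<|t|<2$, and let $q$ be its inverse Fourier transform. For small $\tau>0$ put $N=\tau^{-\sigma}$ and $b=c_0\tau/N$. Define
\[ x_k=0\quad(k<0),\qquad x_0=-\ell(\tau),\qquad x_k=\ell(2^k\tau)\quad(k\ge1).\]
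The function $h(t)=b\sum_kx_k\phi(t/(2^kN))$ is the Fourier transform of
\[ r(x)=bN\sum_k2^kx_k\,q(2^kNx).\]
Since $\sum2^k|x_k|\le C/\tau$, we have $|r|\le Cc_0$. Also $\int r=0$, and $\int_{|x|>1}|r|=O(\tau^5)$ because $q$ decreases rapidly. Add $(r-\frac12\int_{-1}^1r){\bf 1}_{[-1,1]}$ to the density of $\Lambda$. For small $c_0$ this gives the density of a symmetric $X$ of the required kind. Its law is within $O(\tau^5)$, in total variation, of the measure with transform $\ell+h$.

For $1\le s\le2$,
\[ \cL h(2^{k+2}Ns)=b^3\phi^3(s)\bigl[(x_{k+2}+x_{k+1})x_{k+1}^2-2x_{k+2}x_k^2\bigr].\]
The bracket vanishes for $k\le-2$. It vanishes for $k\ge0$ as well, because $\cL\ell=0$ and $x_0$ enters only through its square. For $k=-1$ it equals $(x_1+x_0)x_0^2=O(\tau^2)$. The mixed terms of $\cL(\ell+h)$ vanish for $|t|<N$ and are $O(\ell(t/4))$ elsewhere. By (\ref{inv}), $\delta_\ell(X)\le C\tau^5$.

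Finally,
\[ \E q(NX)=\frac1{2\pi}\int\phi(s)f(Ns)\,ds=-\frac{b\,\ell(\tau)}{2\pi}\int\phi^2+O(\tau^5)\le-cb,\]
while $\E q(Na\Lambda)\ge0$ for every $a>0$, because $\ell>0$. Since $q$ has bounded variation, $\Delta_\ell(X)\ge c\tau^{1+\sigma}$. Take $\tau=c\delta^{1/5}$.
\end{proof}

Letting $\delta\to0$ and then $n\to\infty$ in Theorems \ref{th5} and \ref{th6}, we see that the uniform and logistic characterizations of \cite{K19} hold for every non-degenerate $X$, with no assumption of symmetry or of moments. We have not determined the best value of $\alpha$ in Theorem \ref{th6}.

\end{document}
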